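# Growth of the truncation error in parallel dynamics for the Little–Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated auxiliary dynamics of Patrick and Zagrebnov leaves one non-retrieved pattern out of the local fields of the Little–Hopfield network. We ask how many neurons change if this pattern is left out from the start. Take $N$ neurons, $M\sim\alpha N$ independent binary patterns with $\alpha>0$, and an initial state correlated only with one retained pattern. We prove that after any fixed number $t$ of parallel steps the answer is asymptotically $c_t|r|^{2^{1-t}}N^{1-2^{-t}}$. Here $r$ is the initial residual overlap of the omitted pattern and $c_t>0$ is explicit. This holds at zero temperature, and at positive temperature with common thermal noise. At any fixed positive temperature the same order of magnitude holds uniformly for an exponentially long time, so the error becomes macroscopic after $\log_2\log N+O(1)$ steps. The main tool is a Gaussian law for the feedback noise which, for a fixed number of steps, resolves fractions of neurons as small as $N^{-1/3+\varepsilon}$.

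## 1. Introduction

This paper concerns the influence of a single stored pattern on a trajectory of the Little–Hopfield (LH) model [1, 2]. The question comes from the treatment of feedback noise by Patrick and Zagrebnov [3]. They compare an update of the network with a *truncated* update, in which a non-retrieved pattern $\xi^p$ is dropped from the local fields. They find that of order $\sqrt N$ neurons are affected [3, equation (17)].

At later times they apply the central limit theorem to the overlap of the truncated state with $\xi^p$ [3, equation (31)]. The natural way to make that state independent of $\xi^p$ is to drop the pattern at every step. How far from the true trajectory does this take us? We call the fraction of differing neurons the *damage*.

Distances between trajectories have long been studied with $N\to\infty$ taken first. Gardner, Derrida and Mottishaw [4] found numerical evidence that a small initial distance has a finite effect on the parallel dynamics of a spin glass. A square-root law for small distances is familiar from diluted and layered networks [5, 6], and from mean-field theories of asymmetric binary networks [7, 8]. The comparison under common thermal noise is used in [9]. For independent Gaussian layers the distance is a Markov chain, analysed rigorously in [10]. Formal iteration of a square-root law suggests our exponents. None of these works proves such a law at microscopic distances in a network with symmetric feedback.

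The macroscopic evolution with feedback is described by a single-neuron process; see [4, 11] for the LH model. Rigorous results of this type use Gaussian conditioning [12, 13], recently extended to discontinuous updates [14], or universality arguments for Lipschitz or smooth updates [15–17]. These limit theorems do not distinguish states which differ at $o(N)$ sites. At zero temperature we need the joint law of two local fields in a window of width $N^{-1/4}$, with binary disorder and a discontinuous update.

We have two aims. The first is to prove a Gaussian law on this scale (theorem 3). We divide the neurons according to their histories, as Sah and Sawhney do for majority dynamics [18]. We then decouple them by an inequality of Brascamp–Lieb type for sampling without replacement. Related inequalities for permutations appear in [19, 20]. The sharp exponent for permutations of $a$ objects differs from one by about $1/\log a$ [20], whereas our argument uses an exponent within $O(\log a/a)$ of one.

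The second aim is to determine the damage. We obtain its exact asymptotics at fixed times and any temperature (theorem 1), and its order for exponentially long times at positive temperature (theorem 2). To our knowledge these results are new.

Section 2 defines the problem and treats $t=1$. Section 3 proves the Gaussian law, and section 4 uses it for the inductive step. Section 5 treats long times at positive temperature and ends with some remarks.

## 2. The problem and the first step for the damage

Let $\xi_i^\mu$, $i\le N$, $\mu\le M$, be independent symmetric signs, with $M/N\to\alpha\in(0,\infty)$. Fix two labels $p\ne q$. The full and truncated couplings have zero diagonal and

$$J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad \tilde J_{ij}=\frac1N\sum_{\mu\ne p}\xi_i^\mu\xi_j^\mu\qquad(i\ne j).$$

The products $\xi_i^qs_i(0)$ are independent signs with mean $m_0\in[-1,1]$, independent of the patterns. Starting from $\tilde s(0)=s(0)$, put

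$$s(t+1)=\operatorname{sign}[Js(t)+\eta(t)],\qquad \tilde s(t+1)=\operatorname{sign}[\tilde J\tilde s(t)+\eta(t)],\tag{1}$$

with $\operatorname{sign}0=1$. At temperature $\theta=0$ we set $\eta=0$. At $\theta=1/\beta>0$ the $\eta_i(t)$ are independent of each other, of the patterns and of $s(0)$, with distribution function $(1+\tanh\beta x)/2$. The damage and the initial residual overlap are

$$d(t)=\frac1N\#\{i:s_i(t)\ne\tilde s_i(t)\},\qquad r=\frac{\langle\xi^p,s(0)\rangle}{\sqrt N}.$$

The variable $r$ is asymptotically standard Gaussian.

We write *whp* for "with probability tending to one", $|\cdot|$ for the Euclidean norm, and $\phi_u$ for the centred Gaussian density of variance $u$. Positive constants $c,C$ do not depend on $N$. In sections 2–4 they may depend on the fixed number of steps.

The constants in the answer come from the single-neuron process, which we write as follows. Let $(\xi,\sigma_0,\eta_0,\eta_1,\dots)$ be distributed as $(\xi_1^q,s_1(0),\eta_1(0),\eta_1(1),\dots)$. Let $g_0,g_1,\dots$ be further independent standard Gaussians. Given $\sigma_0,\dots,\sigma_t$, let $\hat e_0,\dots,\hat e_t$ be their Gram–Schmidt orthonormalization in $L^2$. Put $w_u=g_u+\sqrt\alpha\,\hat e_u$ and

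$$z_t=\xi\,E(\xi\sigma_t)-\alpha\sigma_t+\sum_{u\le t}w_u\,E(w_u\sigma_t)+\eta_t,\qquad \sigma_{t+1}=\operatorname{sign}z_t.\tag{2}$$

The variable $g_t$ enters $z_t$ only through the term $\lambda_tg_t$, where $\lambda_t=\sqrt\alpha\,E(\hat e_t\sigma_t)>0$. Hence $\sigma_{t+1}$ is not a function of the earlier spins, and the construction continues. It also follows that $z_t$ has a continuous positive density. Denote its value at zero by $\rho_t$.

**Theorem 1.** *Let $\alpha>0$, $\theta\ge0$ and $m_0\in[-1,1]$. For every fixed $t\ge1$,*

$$\frac{d(t)}{(r^2/N)^{2^{-t}}}\longrightarrow c_t\quad\text{in probability},\qquad c_1=\rho_0,\quad c_{t+1}=\rho_t\sqrt{\frac{8\alpha c_t}{\pi}}.\tag{3}$$

Thus the numbers of differing neurons have orders $N^{1/2},N^{3/4},N^{7/8},\dots$.

*Remark 2.1.* At $\theta=0$, put $m_1=E(\xi\sigma_1)$. Then $z_0=\xi m_0+\sqrt\alpha g_0$. Also, $z_1$ is the sum of $\xi m_1+2\alpha\rho_0\sigma_0$ and an independent centred Gaussian of variance $\alpha(1+4\rho_0^2+4\rho_0m_0m_1)$. So $\rho_0$ and $\rho_1$ are the quantities $p_{w,0}(0)$ and $p_{w,1}(0)$ of [3, equations (15), (33)]. For later times we do not use the independence ansatz of [3].

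Let $X$ be the $L\times N$ matrix of the $L=M-2$ patterns other than $p,q$, with columns $x_i$. The site data

$$\omega_i=(\xi_i^q,\xi_i^p,s_i(0),\eta_i(0),\eta_i(1),\dots)$$

are independent, identically distributed and independent of $X$. We have

$$N\tilde J=X^TX+\xi^q(\xi^q)^T-(M-1)I,\qquad N(J-\tilde J)=\xi^p(\xi^p)^T-I.\tag{4}$$

*Proof of theorem 1 for $t=1$.* Condition on the site data. It suffices to consider $1/K\le|r|\le K$ for arbitrary fixed $K$. Put

$$Z_i=\sum_{j\ne i}\langle x_i,x_j\rangle s_j(0),\qquad b_i=\xi_i^q\langle\xi^q,s(0)\rangle/N+\eta_i(0).$$

Site $i$ is damaged exactly when $Z_i/N$ lies in a prescribed interval. This interval has length $|r|/\sqrt N+O(1/N)$ and an endpoint at $-b_i+O(1/N)$.

Given $x_i$, the variable $Z_i$ is a sum of $L(N-1)$ independent signs. By the de Moivre–Laplace local theorem, the probability of damage is $N^{-1/2}(|r|\phi_\alpha(b_i)+o(1))$, uniformly in $i$.

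Given two columns $x_i,x_j$, split the patterns according to whether these columns agree. This gives

$$(Z_i,Z_j)=\langle x_i,x_j\rangle\,(s_j(0),s_i(0))+(A+B,A-B),$$

where $A,B$ are independent sums of $(N-2)(L\pm\langle x_i,x_j\rangle)/2$ signs. Outside an event of probability $o(1/N)$ we have $|\langle x_i,x_j\rangle|\le N^{2/3}$. Apply the local theorem to $A$ and $B$, and sum over the relevant rectangle, whose sides have order $\sqrt N$. Both sites are damaged with probability $N^{-1}(r^2\phi_\alpha(b_i)\phi_\alpha(b_j)+o(1))$, uniformly in $i\ne j$.

The conditional variance of $Nd(1)$ is therefore $o(N)$. Since $N^{-1}\sum_i\phi_\alpha(b_i)\to\rho_0$ in probability, (3) follows for $t=1$. ∎

## 3. A local Gaussian law for the feedback noise

Let $S$ be an $N\times n$ sign matrix for which $XS$ has rank $n$. Its columns will be states of the two networks. Let $e_1,\dots,e_n$ and $f_1,\dots,f_n$ be the Gram–Schmidt orthonormalizations of the columns of $S$ and of $XS$. Define

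$$G^k=X^Tf_k-\sqrt L\,e_k\in\mathbb R^N,\qquad G_i=(G_i^1,\dots,G_i^n).$$

For $v$ in the span of the first $k$ columns of $S$, expansion of $Xv$ gives

$$X^TXv=\sum_{l\le k}\langle f_l,Xv\rangle\,(G^l+\sqrt L\,e_l),\qquad \langle f_l,Xv\rangle=\langle G^l+\sqrt L\,e_l,v\rangle.\tag{5}$$

This is the decomposition underlying Gaussian conditioning [12, 13]. We show that the $G_i$ resemble independent standard Gaussian vectors even though $X$ is binary.

Call a set *polyhedral* if it is a Boolean combination of a bounded number of open or closed half-spaces. A measurable set of pairs $(\omega,g)$ is polyhedral if its sections at fixed $\omega$ are. The bound is always uniform in $N$ and in all other parameters. Let $\gamma$ denote standard Gaussian measure, and let $\mathsf P$ be the product of the law of $\omega_1$ with $\gamma$.

**Theorem 3.** *Fix $n$, and let $\mathcal K$ be a deterministic set with at most $N^C$ elements. For each $\chi\in\mathcal K$, let $B^\chi$ be a polyhedral set of pairs $(\omega,g)$, $g\in\mathbb R^n$, and let $\Psi_1^\chi,\dots,\Psi_n^\chi$ be sign-valued functions with polyhedral level sets.*

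*Let $S$ and $\chi$ be functions of $X$ and the site data. Suppose that, whenever $XS$ has rank $n$,*

$$S_{ik}=\Psi_k^\chi(\omega_i,G_i^1,\dots,G_i^{k-1})\qquad\text{for all }i,k.\tag{6}$$

*Then for each fixed $\varepsilon\in(0,1)$ the following holds whp. If $S$ has rank $n$, so does $XS$, and*

$$\left|\frac1N\#\{i:(\omega_i,G_i)\in B^\chi\}-\mathsf P(B^\chi)\right|\le\varepsilon\,\mathsf P(B^\chi)+N^{-1/3+\varepsilon}.\tag{7}$$

The proof bounds the probability of each possible $S$ and then sums the bounds. We begin with the decoupling inequality.

**Lemma 3.1.** *Let $U$ be the uniform law on $L\times a$ sign matrices with prescribed row means $\bar x\in[-1,1]^L$. Let $\nu$ be the product law on $\{\pm1\}^L$ with mean $\bar x$. Suppose that $\kappa=1-3(1+\log a)/a>0$. Then, for non-negative functions $\varphi_i$ of the columns,*

$$E_U\prod_{i=1}^a\varphi_i(x_i)^\kappa\le(a+1)^{4|\bar x|^2}\prod_{i=1}^a(E_\nu\varphi_i)^\kappa.\tag{8}$$

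*Proof.* Write $D$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. First take one row, with a fraction $b$ of plus signs. Let $Q$ be any law on the support of $U$. Its marginal probabilities $b_i$ of a plus sign have average $b$.

Reveal the entries in a given order. When $k$ entries remain, the $U$-conditional probability of a plus sign is the fraction of plus signs among them. Suppose the next entry is $i$. By joint convexity, its term in the chain rule for $D(Q\|U)$ is at least $\mathrm{kl}(b_i\|b')$, where $b'$ averages the $b_j$ over the $k$ remaining entries.

Now choose the order uniformly at random. Given $i$, the mean of $b'$ is $b+\epsilon_k(b_i-b)$, where

$$\epsilon_k=\frac{a-k}{k(a-1)}\in[0,1/k].$$

If $1/4\le b\le3/4$, convexity and Pinsker's inequality give

$$\mathrm{kl}(b_i\|b+\epsilon_k(b_i-b))\ge\mathrm{kl}(b_i\|b)-\epsilon_k\frac{(b_i-b)^2}{b(1-b)}\ge\Big(1-\frac3k\Big)\mathrm{kl}(b_i\|b).$$

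Averaging over orders by Jensen's inequality and summing over $k$, we get $D(Q\|U)\ge\kappa\sum_i\mathrm{kl}(b_i\|b)$.

For arbitrary $b$, the support of $U$ has product probability at least $1/(a+1)$. Hence $D(Q\|U)\ge\sum_i\mathrm{kl}(b_i\|b)-\log(a+1)$.

For $L$ rows, apply these bounds to each row conditionally on the preceding rows. At most $4|\bar x|^2$ rows need the second bound. By convexity, the term for column $i$ can only decrease if we condition just on the preceding entries of that column. The column marginals $Q_i$ therefore satisfy

$$\kappa\sum_iD(Q_i\|\nu)\le D(Q\|U)+4|\bar x|^2\log(a+1).$$

We finish by the usual duality [21]. The logarithm of the left side of (8) equals

$$\max_Q\Big\{\kappa\sum_iE_{Q_i}\log\varphi_i-D(Q\|U)\Big\},$$

and $E_{Q_i}\log\varphi_i-D(Q_i\|\nu)\le\log E_\nu\varphi_i$. ∎

Now fix a deterministic sign matrix $S$ with at most $n$ columns. Sites with equal rows of $S$ form *classes* $I_1,\dots,I_m$, with $m\le2^n$ and sizes $a_j$. A class is *large* if $a_j\ge N^{2/3}$ and *small* otherwise. List the small classes first.

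The vectors $y_j=X\mathbf 1_{I_j}/\sqrt{a_j}$ are independent. Let $\Pi_j$ be the orthogonal projection onto the span of $y_1,\dots,y_{j-1}$. Put $y_j^\perp=y_j-\Pi_jy_j$ and $\ell_j=|y_j^\perp|$.

For a large class of size $a$, the coordinates of $y_j$ lie on a lattice of mesh $h=2/\sqrt a$, and

$$\Pr\{(y_j)_\mu=y\}\le e^{3/a}\,h\,\phi_1(y).\tag{9}$$

To see this, put $x=y/\sqrt a$. For $|x|\le1/2$, Stirling's bounds give the upper bound $h\phi_1(y)(1-x^2)^{-1/2}e^{-ax^4/12}$, and $x^2-ax^4/12\le3/a$. For $|x|>1/2$, the Chernoff bound $e^{-y^2/2-a/192}$ suffices when $N$ is large.

For suitable constants $C_0,\tau>0$, the following event $\Omega$ holds whp.

(i) $\|X\|\le C_0\sqrt N$.

(ii) For every $k\le N$ and every unit vector $v$ supported on at most $k$ sites,

$$\big||Xv|-\sqrt L\big|\le C_0\sqrt{k\log N},\qquad \|Xv\|_3\le C_0\big(N^{1/3}+\sqrt{k\log N}\big).$$

(iii) $\ell_j\ge\tau\sqrt L$ for every class of every sign matrix with at most $n$ columns.

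Indeed, an $L\times k$ random sign matrix maps all unit vectors to vectors of length within $C\sqrt k+u$ of $\sqrt L$, with probability at least $1-2e^{-cu^2}$ [22, theorem 5.39]. This gives (i), and a union bound over supports gives the first part of (ii).

The function $X\mapsto\|Xv\|_3$ is convex and 1-Lipschitz, with mean at most $CN^{1/3}$. By Talagrand's inequality [23] it exceeds its mean by $u$ with probability at most $Ce^{-cu^2}$. A union bound over supports and $1/2$-nets gives the second part of (ii).

For small classes, (iii) follows from (ii). For a large class, condition on the earlier $y$'s. Choose a 1-net $\mathcal Z$, of size at most $N^C$, in the ball of radius $C_0\sqrt N$ of the range of $\Pi_j$. If (i) holds and $\ell_j<\tau\sqrt L$, then $|y_j-z|\le2\tau\sqrt L$ for some $z\in\mathcal Z$. By (9), for each $z$ this has probability at most

$$e^{L/2}E\exp(-|y_j-z|^2/8\tau^2)\le(C\tau)^L,$$

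with an absolute constant $C$. For small $\tau$ we may sum over all classes and matrices.

By (iii), $X$ is injective on the span $V$ of the class indicators. This proves the rank assertion in theorem 3.

**Lemma 3.2.** *Let $S$ be deterministic, with $k\le n$ columns and rank $k$. Let $l\in\{k-1,k\}$, let $A_1,\dots,A_N\subset\mathbb R^l$ be polyhedral, and let $N^{-1/6}\le\delta\le N^{-1/6}\log^{2n}N$. Define*

$$\mathcal E=\Omega\cap\{\|f_j\|_3\le\delta\text{ for }j\le l\}\cap\{(G_i^1,\dots,G_i^l)\in A_i\text{ for all }i\}.$$

*Put $\Gamma=\prod_i(\gamma(A_i)+N^{-1/3})$. Then, for large $N$,*

$$\Pr(\mathcal E)\le e^{CN\delta^2\log^2N}\,\Gamma,\tag{10}$$

$$\Pr\big(\mathcal E,\ \|f_k\|_3>\delta\log^2N\big)\le e^{-N^{2/3}\log N}\,\Gamma.\tag{11}$$

For $l=0$, the space $\mathbb R^0$ is a point of $\gamma$-measure one.

*Proof.* Let $\Omega_S\supset\Omega$ be the event that $(y_1,\dots,y_m)$ takes a value attained on $\Omega$. On this event put

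$$W=\sum_jW_j,\qquad W_j=\tfrac12\big(|y_j|^2-L-L\log(\ell_j^2/L)\big).$$

We first obtain a conditional bound containing the factor $e^W$, and then integrate this factor.

*Step 1: the class means.* Condition on the $y_j$, which determine $F=(f_1,\dots,f_l)$. Assume that $\Omega_S$ holds and that the columns of $F$ have 3-norm at most $\delta$. In this proof $G_i$ denotes $(G_i^1,\dots,G_i^l)$. Its mean $\bar G_j$ over $I_j$ is determined by the conditioning.

Extend $e_1,\dots,e_k$ to an orthonormal basis of $V$. Let $T$ be the upper triangular Gram–Schmidt factor of the images of this basis under $X$. The quantity $W$ depends only on the trace and determinant of $X^TX$ compressed to $V$. Using $\log x\le x-1$, we find

$$2W=\sum_{u<v}T_{uv}^2+\sum_u\big(T_{uu}^2-L-L\log(T_{uu}^2/L)\big)\ge\sum_{u,v}(T_{uv}-\sqrt L\,\delta_{uv})^2.$$

Since $\langle G^u,e_v\rangle=T_{uv}-\sqrt L\,\delta_{uv}$, projection onto $V$ gives

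$$\sum_ja_j|\bar G_j|^2\le2W.\tag{12}$$

*Step 2: decoupling.* Given the $y_j$, the blocks of $X$ in different classes are independent, with laws of the type in lemma 3.1. Consider a large class, with size $a$, row means $\bar x$ and mean $\bar G$. Put $\psi=F\bar G$. By (i), both $|\bar x|$ and $|\psi|=|\bar G|$ are at most $C\sqrt{N/a}$. Within the class, $G_i=\bar G+F^T(x_i-\bar x)$.

Apply (8) to

$$\varphi_i(x)=\mathbf 1\{\bar G+F^T(x-\bar x)\in A_i\}\,e^{-\langle\psi,x-\bar x\rangle}.$$

On the left side of (8), the exponentials multiply to one. On the right side, Hoeffding's lemma gives

$$E_\nu\varphi_i\le e^{|\bar G|^2/2}\,\nu'\{\bar G+F^T(x-\bar x)\in A_i\},$$

where $\nu'$ is the product law obtained by tilting $\nu$ with $e^{-\langle\psi,x\rangle}$.

Let $x'$ be the mean of $\nu'$, and put $b_\mu=\min(1,|\bar x_\mu|+|\psi_\mu|)$. Along the tilt, the mean $u$ of coordinate $\mu$ obeys $\dot u=-\psi_\mu(1-u^2)$. Therefore

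$$|x'_\mu|\le b_\mu,\qquad |x'_\mu-\bar x_\mu+\psi_\mu|\le|\psi_\mu|b_\mu^2.$$

We also have $(\sum_\mu b_\mu^6)^{1/3}\le C(N/a)^{1/3}$, $\|\psi\|_3\le C\delta(N/a)^{1/2}$ and $F^T\psi=\bar G$. By Hölder's inequality, the mean and covariance of $\bar G+F^T(x-\bar x)$ under $\nu'$ differ from $0$ and $I$ by at most

$$\epsilon=C\delta^2(N/a)^{5/6}\le N^{-1/18+o(1)}.$$

We use Bentkus's theorem [24]. For independent centred vectors $Y_\mu\in\mathbb R^l$ with total covariance $I$, it bounds the Gaussian approximation error on any convex set by $Cl^{1/4}\sum_\mu E|Y_\mu|^3$. Each $A_i$ is a disjoint union of boundedly many convex sets. The error here is thus $O(\delta^3)=o(N^{-1/3})$.

On the ball of radius $\log N$, the approximating Gaussian has density at most $e^{C\epsilon\log^2N}$ relative to $\gamma$. Its mass outside this ball is at most $1/N$. Consequently

$$E_\nu\varphi_i\le\exp\big(|\bar G|^2/2+C\epsilon\log^2N\big)\,(\gamma(A_i)+N^{-1/3}).$$

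Multiply over the class, noting that $a\epsilon\le CN\delta^2$. The prefactor in (8) is at most $e^{CN^{1/3}\log N}$. Replacing the exponent $\kappa$ by one costs at most $e^{C\log^2N}$. For the at most $2^nN^{2/3}$ sites in small classes, drop the constraint and use $1\le N^{1/3}(\gamma(A_i)+N^{-1/3})$. With (12), this yields

$$\Pr\{G_i\in A_i\text{ for all }i\mid y_1,\dots,y_m\}\le e^{W+CN\delta^2\log^2N}\,\Gamma.\tag{13}$$

*Step 3: integration.* The small classes contribute $\frac L2\sum(\lambda-1-\log\lambda)$ to $W$, where $\lambda$ runs over the eigenvalues of the Gram matrix of their vectors $y_j/\sqrt L$. By (ii), this contribution is at most $CN^{2/3}\log N$.

For a large class, condition on the earlier $y$'s. Consider a value $y$ of $y_j$ with $|y|\le C_0\sqrt N$ and $\ell_j\ge\tau\sqrt L$. Choose $z\in\mathcal Z$ within distance one of $\Pi_jy$, and put $u=\lfloor\ell_j^2\rfloor/L\in[\tau^2/2,C]$. There are at most $N^C$ possible pairs $(z,u)$. Since $|y-z|^2\le Lu+2$, (9) gives

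$$\Pr\{y_j=y\}\,e^{W_j}\le e^{3L/a}h^L(2\pi e\ell_j^2/L)^{-L/2}\le Ce^{3L/a}\prod_\mu h\phi_u(y_\mu-z_\mu).\tag{14}$$

Each factor in the product has lattice sum $1+O(h)$, and $Lh\le CN^{2/3}$. The sum of the left side of (14) over the values considered is therefore at most $e^{CN^{2/3}}$. Integrating the classes successively gives

$$E(e^W;\Omega_S)\le e^{CN^{2/3}\log N}.$$

Together with (13), this proves (10).

For (11), note that $f_k$ is a unit vector in the span of the orthonormal vectors $y_j^\perp/\ell_j$. If $\|f_k\|_3>\delta\log^2N$, then some class satisfies

$$\|y_j^\perp\|_3\ge R:=c\sqrt N\,\delta\log^2N.$$

This class cannot be small. For a small class, $y_j^\perp=Xv$ with $|v|\le2$ and $v$ supported on small classes, so (ii) bounds its 3-norm by $CN^{1/3}\sqrt{\log N}$.

For a large class, the extra condition restricts (14) to $\|y-z\|_3\ge R-1$. Normalize the product in (14) to a probability law. Comparison of lattice sums with integrals shows that the independent variables $|y_\mu-z_\mu|$ are stochastically dominated by $C(1+|g_\mu|)$, with $g$ standard Gaussian. Since $R\gg N^{1/3}$, Gaussian concentration for $\|g\|_3$ supplies an extra factor

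$$e^{-cR^2}\le e^{-c'N\delta^2\log^4N}.$$

Summing over the choice of the class proves (11). ∎

*Proof of theorem 3.* Condition on the site data and fix a value of $\chi$. For each site, the first $k$ equations (6) partition $\mathbb R^{k-1}$ into polyhedral sets indexed by the $2^k$ possible rows. Use these sets as the $A_i$. Summing $\Gamma$ over the possible first $k$ columns of $S$ gives at most

$$(1+2^kN^{-1/3})^N\le e^{2^kN^{2/3}}.\tag{15}$$

Put $\delta_k=N^{-1/6}\log^{2k}N$. Consider the event that $\Omega$ holds, $S$ has rank $n$, and $k$ is the first index with $\|f_k\|_3>\delta_k$. Apply (11) with $l=k-1$ and $\delta=\delta_{k-1}$. By (15) and a sum over $\chi$, this event has probability $o(1)$. We may therefore restrict attention to

$$\mathcal G=\Omega\cap\{\operatorname{rank}S=n\}\cap\{\|f_k\|_3\le\delta_n\text{ for all }k\}.$$

Fix $\chi_0\in\mathcal K$, and let $Z$ count the sites with $(\omega_i,G_i)\in B^{\chi_0}$. Refine the partition at each site according to membership in $B^{\chi_0}$. Apply (10), sum over all choices of cells, and then average over the independent site data. The sum factorizes over sites, giving

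$$E\big(e^{\pm\varepsilon Z};\mathcal G,\ \chi=\chi_0\big)\le e^{N^{2/3+o(1)}}\Big(1+(e^{\pm\varepsilon}-1)\mathsf P(B^{\chi_0})+CN^{-1/3}\Big)^N.$$

Use $e^{\pm\varepsilon}-1\le\pm\varepsilon+\varepsilon^2$ and Markov's inequality. The probability that (7) fails on $\mathcal G\cap\{\chi=\chi_0\}$ is at most $2\exp(N^{2/3+o(1)}-\varepsilon N^{2/3+\varepsilon})$. Summing over $\chi_0$ completes the proof. ∎

## 4. Recursion for the damage

In this section columns are numbered from zero, and limits of random quantities are in probability. We apply theorem 3 to the matrices

$$S=(\tilde s(0),\dots,\tilde s(t))\qquad\text{and}\qquad S=(\tilde s(0),\dots,\tilde s(t),s(1),\dots,s(t)).\tag{16}$$

In both cases take

$$\chi=(S^TS,\ S^TX^TXS,\ S^T\xi^q,\ S^T\xi^p).$$

Its entries are integers of size at most $CN^3$, so it has polynomially many possible values. It determines the scalar coefficients in (4) and (5) when these are applied to columns of $S$. It also determines the expansion of each $e_l$ in the columns up to $l$.

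Equations (1), (4) and (5) thus express the spins recursively in the form (6), with polyhedral level sets. They also express the spins at time $t+1$ through $(\omega_i,G_i)$. Replacing $(\omega_i,G_i)$ by a pair $(\omega,g)$ of law $\mathsf P$ defines the *single-site model with parameter $\chi$*.

*The truncated trajectory.* Take the first matrix in (16), and write $\tilde z(u)=\tilde J\tilde s(u)+\eta(u)$. We show by induction that $S$ has full rank whp and that the coefficients of the single-site model converge to those of (2). We also show that the joint empirical law of the site data, the $G_i$, the fields up to time $t$ and the spins up to time $t+1$ converges to the corresponding law in (2).

The assertion for $t-1$, or the law of large numbers if $t=0$, gives

$$S^TS/N\to(E\sigma_u\sigma_v)_{u,v\le t},\qquad \langle\xi^q,\tilde s(t)\rangle/N\to E(\xi\sigma_t).$$

The limiting matrix is non-singular, so $S$ has full rank whp. Theorem 3, applied to fixed boxes, shows that the empirical law of $(\omega_i,G_i)$ converges to $\mathsf P$. The coefficients of the earlier fields converge and their limiting laws have no atoms. Hence the convergence holds jointly with the spins up to time $t$.

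By (i), $|G^u|^2\le CN$. Uniform integrability and (5) then give

$$\langle f_u,X\tilde s(t)\rangle/N\to E(w_u\sigma_t).$$

So the coefficients of $\tilde z(t)$ converge. Since $z_t$ has no atom, the induction closes. In particular, $S^TX^TXS/N^2$ has a non-singular limit, because its triangular factor has limiting diagonal $\lambda_0,\dots,\lambda_t$.

*The directions of the damage.* Assume now that (3) holds up to time $t\ge1$. Put

$$v_u=\frac{s(u)-\tilde s(u)}{2\sqrt{Nd(u)}},\qquad 1\le u\le t.$$

Whp these are unit vectors, supported on at most $N^{1-c}$ sites. They satisfy

$$\frac{|\langle v_u,\tilde s(u')\rangle|}{\sqrt N}\le\sqrt{d(u)}\to0,\qquad |\langle v_u,v_{u'}\rangle|\le\sqrt{\frac{d(u)}{d(u')}}\to0\quad(u<u').\tag{17}$$

The first bound holds for every $u'\le t$. By (ii) and polarization,

$$\langle Xv_u,Xv_{u'}\rangle/N\to\alpha\,\delta_{uu'}.\tag{18}$$

We also claim that

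$$N^{-3/2}\langle X\tilde s(u),Xv_{u'}\rangle\to0\qquad(0\le u\le t,\ 1\le u'\le t).\tag{19}$$

For a deterministic set $H$ of at most $N^{1-c}$ sites, let $s^H(u)$ be the truncated trajectory with the spins in $H$ held at zero. For every $b>0$, the number of disagreements between $s^H(u+1)$ and $\tilde s(u+1)$ is at most

$$|H|+\#\{i:|\tilde z_i(u)|\le b\}+b^{-2}\|\tilde J\|^2\,|s^H(u)-\tilde s(u)|^2.$$

Whp $\|\tilde J\|\le C$, and $z_u$ has no atom at zero. Induction on $u$ gives $\max_H|s^H(u)-\tilde s(u)|/\sqrt N\to0$.

The vector $Xs^H(u)$ is independent of the columns of $X$ in $H$. Apply Hoeffding's inequality and a union bound over the at most $(2N)^k$ signed supports of each size $k$. Whp,

$$|\langle Xs^H(u),Xv\rangle|\le C|Xs^H(u)|\sqrt{|H|\log N}=o(N^{3/2})$$

for all such $H$ and all unit vectors $v$ with entries $\pm|H|^{-1/2}$ on $H$. Taking $v=v_{u'}$ and using (i) proves (19).

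*The next step.* Use the second matrix in (16). It has the same Gram–Schmidt vectors as the list

$$\tilde s(0)/\sqrt N,\dots,\tilde s(t)/\sqrt N,\ v_1,\dots,v_t.$$

By (17), the Gram matrix of this list has a non-singular block diagonal limit, with second block $I$. By (18) and (19), the same holds for its image under $X/\sqrt N$, with second block $\alpha I$. Thus $S$ has full rank whp, and continuity of Gram–Schmidt orthonormalization gives

$$\langle f_l,Xv_t\rangle/\sqrt N\to\sqrt\alpha\,\mathbf 1\{l=2t\}.\tag{20}$$

The coefficients of each $e_l$ in the displayed list converge as well. For $l=2t$, its coefficients on the first block tend to zero.

In the single-site model, let $B_u$ be the event that the two spins differ at time $u$. Exactly $Nd(u)$ sites have $(\omega_i,G_i)\in B_u$. By the inductive hypothesis, $\sqrt{d(t)}$ has order at least $N^{-1/4}$ in probability. For $\varepsilon<1/12$, the additive error in (7) is therefore negligible compared with

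$$\Delta=2\sqrt{\alpha d(t)}.$$

In particular,

$$\mathsf P(B_1\cup\dots\cup B_t)/\Delta\to0.\tag{21}$$

Let $z$ and $\tilde z$ be the two fields at time $t$ in the single-site model, including the noise. In $z-\tilde z$, the terms of (4) other than $X^TX$ contribute at most

$$C\big(d(t)+|\langle\xi^p,\tilde s(t)\rangle|/N+1/N\big).$$

This is negligible compared with $\Delta$, since $\tilde s(t)$ is independent of $\xi^p$.

Outside $B_1\cup\dots\cup B_t$, the single-site values of all the $v_u$ vanish. The values of $\sqrt L\,e_l$ are then bounded, and that of $\sqrt L\,e_{2t}$ tends to zero. Equations (5) and (20) give

$$z=\tilde z+\Delta\zeta,\qquad |\zeta-g_{2t}|\le\epsilon_N(1+|g|),\tag{22}$$

where $\epsilon_N$ depends only on $\chi$ and tends to zero. On $B_1\cup\dots\cup B_t$, define $\zeta=g_{2t}$.

The remaining calculation is for any deterministic sequence of parameters along which the preceding limits hold. Condition on $\omega$ and on the vector $g'$ of Gaussian coordinates other than $g_t$. Put $\Lambda=1+|g'|+|\eta(t)|$. Then

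$$\tilde z=(\lambda_t+o(1))g_t+b_N,\qquad |b_N|\le C\Lambda.$$

Here $b_N$ depends only on $\omega,g_0,\dots,g_{t-1}$, and converges almost everywhere to $z_t-\lambda_tg_t$.

If adding either $\Delta\zeta$ or $\Delta g_{2t}$ changes the sign of $\tilde z$, then $|\tilde z|\le2\Delta(1+|g|)$. This forces $|g_t|\le C\Lambda$. By (22), the two sign-change events can thus differ only when

$$|\tilde z+\Delta g_{2t}|\le C\Delta\epsilon_N\Lambda.$$

This has probability $o(\Delta)$, because the conditional density of $\tilde z$ is bounded and $E\Lambda<\infty$.

The variable $g_{2t}$ is independent of $\tilde z$. Dominated convergence and (21) now give

$$\mathsf P(B_{t+1})/\Delta\to\rho_t\,E|g_{2t}|=\rho_t\sqrt{2/\pi}.$$

Apply (7) to $B_{t+1}$ with arbitrarily small $\varepsilon$. We obtain

$$\frac{d(t+1)}{\sqrt{d(t)}}\longrightarrow\rho_t\sqrt{\frac{8\alpha}{\pi}}.\tag{23}$$

This completes the induction and the proof of theorem 1. ∎

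## 5. Conclusion

At positive temperature the fresh thermal noise allows us to follow the damage for much longer, at the price of the exact constants. In this section the constants do not depend on $t$.

**Theorem 2.** *Fix $\alpha>0$, $0<\theta<\infty$ and $m_0\in[-1,1]$. There are $c,C>0$ such that whp*

$$c\,(r^2/N)^{2^{-t}}\le d(t)\le C\,(r^2/N)^{2^{-t}}\qquad\text{for all }1\le t\le e^{cN}.\tag{24}$$

*For each sufficiently small fixed $\varepsilon>0$, the first time $T_\varepsilon$ with $d(t)\ge\varepsilon$ satisfies whp*

$$-\frac12<T_\varepsilon-\log_2\frac{\log N}{\log(1/\varepsilon)}<\frac32.\tag{25}$$

*Proof.* We first find $b>0$ such that whp, for all pairs of configurations $s,\tilde s$ at normalized distance $d\ge N^{-2/3}$,

$$\#\{i:|(Js-\tilde J\tilde s)_i|\ge b\sqrt d\}\ge N/6.\tag{26}$$

Condition on $\xi^p,\xi^q$ and fix the two configurations. Put $v=(s-\tilde s)/2$ and $R=Xv$. By (4), the $i$th field difference is $2\langle x_i,R\rangle/N$ plus a constant.

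The coordinates of $R$ are independent sums of $Nd\ge N^{1/3}$ signs. The probability that more than $L/8$ of them have modulus below $\tau\sqrt{Nd}$ is at most $2^L(C\tau)^{L/8}$. Choose the constant $\tau$ so that this is at most $5^{-N}$.

Form at least $N/3$ disjoint pairs of sites $(i,j)$ with $v_i=v_j$. Condition on the sums $x_i+x_j$ and on the unpaired columns. This fixes $R$, while the non-zero entries of the differences $x_i-x_j$ have independent symmetric signs.

Whp every two columns of $X$ differ in at least $L/4$ places; this event does not involve $s,\tilde s$. On it, and outside the exceptional event for $R$, each difference $x_i-x_j$ has at least $L/8$ non-zero entries where $|R_\mu|\ge\tau\sqrt{Nd}$.

The Erdős–Littlewood–Offord inequality [25] bounds by $C/\sqrt k$ the probability that a randomly signed sum of $k$ numbers of modulus at least one lies in a given unit interval. Thus both sites of a pair have field differences of modulus below $b\sqrt d$ with conditional probability at most

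$$C(1+b\sqrt N/\tau)/\sqrt L\le Cb/\tau.$$

These events are conditionally independent. Failure of (26) requires at least $N/6$ of them, which has probability at most $2^N(Cb/\tau)^{N/6}\le5^{-N}$ for small $b$. A union bound over the $4^N$ pairs of configurations proves (26).

Now write $h=Js(t)$ and $\tilde h=\tilde J\tilde s(t)$. Given the patterns and the past, the sites disagree at time $t+1$ independently, with probabilities

$$\tfrac12|\tanh\beta h_i-\tanh\beta\tilde h_i|.$$

Suppose that $d(t)\ge N^{-2/3}$. Whp $\|J\|\le C$, so all but $N/12$ of the $|h_i|$ are bounded by a constant. By (26), the conditional mean of $d(t+1)$ is at least $c\sqrt{d(t)}$.

For the upper bound, independence and Hoeffding's inequality give whp $|\langle\xi^p,\tilde s(t)\rangle|\le N^{2/3}$ for all $t\le N$. Since

$$h-\tilde h=J(s(t)-\tilde s(t))+(J-\tilde J)\tilde s(t),$$

the conditional mean is at most $C(\sqrt{d(t)}+N^{-1/3})\le2C\sqrt{d(t)}$ at these times.

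Chernoff's inequality now gives a constant $K\ge1$ such that

$$K^{-1}\sqrt{d(t)}\le d(t+1)\le K\sqrt{d(t)},\tag{27}$$

except with conditional probability $2e^{-cN\sqrt{d(t)}}$. The upper inequality is asserted only for $t\le N$.

By section 2, $d(1)\ge N^{-2/3}$ whp, and (27) preserves this bound. A union bound and iteration give whp

$$K^{-2}d(1)^{2^{1-t}}\le d(t)\le K^2d(1)^{2^{1-t}}\qquad(t\le N).$$

For $t\ge N$ we have $d(1)^{2^{1-t}}\ge1/2$. The upper bound is then trivial after enlarging its constant. The lower bound propagates with failure probability $e^{-cN}$ per step. Inserting the asymptotics of $d(1)$ proves (24).

Finally, (24) implies that whp, uniformly in its range,

$$\log(1/d(t))=(1+o(1))\,2^{-t}\log N+O(1).$$

Put $x=\log_2(\log N/\log(1/\varepsilon))$. For small $\varepsilon$, this gives $d(t)<\varepsilon$ when $t\le x-1/2$, and $d(t)>\varepsilon$ when $t\ge x+1/2$. This proves (25). ∎

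Theorem 1 shows that a truncation maintained from the start is macroscopically exact at every fixed time. It also shows that the count of order $\sqrt N$ in [3] is special to a single update. With this truncation, the correction

$$N^{-1/2}\sum_i\xi_i^p\,(s_i(t)-\tilde s_i(t))$$

to the residual overlap has of order $N^{1-2^{-t}}$ non-zero terms. For $t\ge2$, any bound of order one on it must use cancellation. To leading order, the omitted pattern affects the number of damaged neurons only through its initial overlap $r$.

Theorem 2 holds however small the load and however high the fixed temperature. It concerns trajectories driven by the same noise, and makes no assertion about mixing times.

At zero temperature we have treated only fixed $t$. For each $\varepsilon>0$, more than $N^{1-\varepsilon}$ neurons differ whp at a suitable fixed time. Whether the difference eventually becomes a positive fraction of the network at $\theta=0$ is not decided here.

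## References

[1] Little W A 1974 *Math. Biosci.* **19** 101

[2] Hopfield J J 1982 *Proc. Natl Acad. Sci. USA* **79** 2554

[3] Patrick A E and Zagrebnov V A 1991 *J. Phys. A: Math. Gen.* **24** 3413

[4] Gardner E, Derrida B and Mottishaw P 1987 *J. Physique* **48** 741

[5] Derrida B, Gardner E and Zippelius A 1987 *Europhys. Lett.* **4** 167

[6] Derrida B and Meir R 1988 *Phys. Rev.* A **38** 3116

[7] Keup C, Kühn T, Dahmen D and Helias M 2021 *Phys. Rev.* X **11** 021064

[8] Bauer J, Keup C, Kadmon J and Helias M 2026 arXiv:2606.04426

[9] Derrida B and Weisbuch G 1987 *Europhys. Lett.* **4** 657

[10] Jonasson J, Steif J E and Zetterqvist O 2023 arXiv:2308.09374

[11] Bollé D, Busquets Blanco J and Verbeiren T 2004 *J. Phys. A: Math. Gen.* **37** 1951

[12] Bolthausen E 2014 *Commun. Math. Phys.* **325** 333

[13] Bayati M and Montanari A 2011 *IEEE Trans. Inf. Theory* **57** 764

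[14] Ranasinghe K R R, Takahashi T and de Abreu G T F 2026 arXiv:2610.08256

[15] Bayati M, Lelarge M and Montanari A 2015 *Ann. Appl. Probab.* **25** 753

[16] Chen W-K and Lam W-K 2021 *Electron. J. Probab.* **26** paper 36

[17] Dandi Y, Gamarnik D, Pernice F and Zdeborová L 2026 arXiv:2603.14573

[18] Sah A and Sawhney M 2021 arXiv:2105.13301

[19] Carlen E, Lieb E H and Loss M 2006 *Methods Appl. Anal.* **13** 1

[20] Bristiel A and Caputo P 2021 arXiv:2109.06009

[21] Carlen E A and Cordero-Erausquin D 2009 *Geom. Funct. Anal.* **19** 373

[22] Vershynin R 2010 arXiv:1011.3027

[23] Talagrand M 1996 *Ann. Probab.* **24** 1

[24] Bentkus V 2005 *Theory Probab. Appl.* **49** 311

[25] Erdős P 1945 *Bull. Am. Math. Soc.* **51** 898
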